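# Hybrid steepest-descent method without a common fixed point: sharp conditions on the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** At step $k$, the hybrid steepest-descent method of Buong, Ha and Thuy averages the first $k$ of countably many nonexpansive mappings with a common fixed point. We drop the common fixed point, assuming only that the mappings are uniformly bounded at the origin and that their full average has a fixed point. Let $t_k$ be the weight omitted at step $k$, and let the step sizes be $\lambda_k\asymp k^{-a}$, $0<a\le1$. On a nonzero reflexive, strictly convex space with a uniformly Gâteaux differentiable norm, the method converges for all such families if and only if $t_k=o(\lambda_k)$. For projections onto closed convex sets, the exact condition is $t_k=o(\lambda_k)$ in infinite-dimensional Hilbert space, $t_k^2=o(\lambda_k)$ in $\mathbb R^n$ with $n\ge3$, and $t_k^2=O(\lambda_k)$ in the plane. For general nonexpansive mappings, and for closed convex sets in finite dimension, we also give the exact conditions for arbitrary vanishing, nonsummable step sizes.

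## 1. Introduction

Let $E$ be a real reflexive and strictly convex Banach space with a uniformly Gâteaux differentiable norm, and let $J$ be its normalized duality mapping. Throughout, $F:E\to E$ satisfies
$$\eta\|x-y\|^2\le\langle Fx-Fy,J(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-F)x-(I-F)y\|^2,$$
where $\gamma\in(0,1)$ and $\eta+\gamma>1$. For a closed convex set $Z$, consider the problem of finding $p^*\in Z$ with
$$\langle Fp^*,J(p^*-p)\rangle\le0\quad\text{for all }p\in Z.\tag{1.1}$$

Yamada [12] introduced the hybrid steepest-descent method for (1.1) over fixed point sets in Hilbert space. For an infinite family of nonexpansive mappings $T_i:E\to E$, truncated averages were used by He and Guo [9] and by Buong, Phuong and Thuy [6]. Buong, Ha and Thuy [5] studied the method
$$x_{k+1}=(I-\lambda_kF)\tilde S_kx_k,\qquad \tilde S_k=\frac1{s_0-s_k}\sum_{i=1}^k(s_{i-1}-s_i)\big[(1-\alpha_i)I+\alpha_iT_i\big],\tag{1.2}$$
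where
$$\alpha_i,\lambda_k\in(0,1),\qquad\lambda_k\to0,\qquad\sum_k\lambda_k=\infty,\qquad s_0>s_1>\cdots\to0.\tag{1.3}$$
They obtained strong convergence for $Z=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$, with no relation imposed between $s_k$ and $\lambda_k$.

Averaging is also the standard way to treat constraints that are inconsistent. Put
$$c_i=\alpha_i(s_{i-1}-s_i),\qquad t_k=\sum_{i>k}c_i,$$
and assume only that
$$\sup_i\|T_i0\|<\infty,\qquad Z:=\Big\{x:\sum_{i}c_i(x-T_ix)=0\Big\}\ne\emptyset.\tag{A}$$
If there is a common fixed point, then (A) holds and $Z=\bigcap_i\operatorname{Fix}(T_i)$ by [4]. If $T_i$ is the metric projection onto a closed convex set $C_i$ in a Hilbert space, then $Z$ consists of the least-squares solutions, that is, the minimizers of $\sum_ic_i\,d(x,C_i)^2$.

Finite inconsistent families are treated in [8, 12], and recent rates for finite consistent families are given in [3]. We know of no study of (1.2) for infinite inconsistent families. Regarding the omitted terms as errors, as in [11], gives convergence when $\sum t_k<\infty$ or $t_k=o(\lambda_k)$. We determine how much these conditions can be improved.

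Fix parameters satisfying (1.3). We say that the method *converges for a class* of mappings, or of sets, if $x_k\to p^*$ strongly for every family from that class satisfying (A), every $F$ and every $x_1$. For $\lambda_k\asymp k^{-a}$, $0<a\le1$, we obtain the following necessary and sufficient conditions.

| Class | Condition |
|---|---|
| nonexpansive mappings on any $E\ne\{0\}$ | $t_k=o(\lambda_k)$ |
| closed convex sets, or half-spaces, in an infinite-dimensional Hilbert space | $t_k=o(\lambda_k)$ |
| closed convex sets in $\mathbb R^n$, $n\ge3$ | $t_k^2=o(\lambda_k)$ |
| closed convex sets in $\mathbb R^2$, or half-spaces in $\mathbb R^n$, $n\ge2$ | $t_k^2=O(\lambda_k)$ |
| closed convex sets in $\mathbb R$ | none |

The omitted sets leave an unbalanced force of size $O(t_k)$, orthogonal to $Z$. In finite dimension the remaining sets absorb this force, and only a second-order drift along $Z$ survives. That a vanishing perturbation can select a different minimizer is a familiar principle [1]. The use of quadratic growth to square the size of a perturbation is likewise familiar from penalty methods [2].

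For arbitrary step sizes, let $k_1=1$ and let $k_{\nu+1}$ be the least integer such that the block $N_\nu=\{k_\nu,\dots,k_{\nu+1}-1\}$ satisfies $\sum_{k\in N_\nu}\lambda_k\ge1$. This sum is less than $2$. We use the conditions

- **(T1)** $\sum_{k\in N_\nu}t_k\to0$;
- **(T2)** $\sum_{k\in N_\nu}t_k^2\to0$;
- **(T3)** $\sup_\nu\max_{k\in N_\nu}(k-k_\nu+1)\,t_k^2<\infty$.

They are exact for nonexpansive mappings, for closed convex sets in $\mathbb R^n$ with $n\ge3$, and for closed convex sets in $\mathbb R^2$, respectively. For half-spaces with $n\ge3$ and for sets in infinite dimension, we do not obtain an exact condition for all step sizes. In infinite dimension, however, slow steps produce a new threshold. If $\lambda_k\asymp1/(k\log k)$ and $t_k\asymp1/(k\log^bk)$ with $b>0$, the method converges for closed convex sets exactly when $b>1/2$, whereas (T1) requires $b>1$.

Section 2 contains the tools, Section 3 the convergence theorems and counterexamples, and Section 4 the consequences for power-law parameters.

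## 2. Preliminaries

Conditions (1.3) and (A) are assumed from now on. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. With $h_k=1/(s_0-s_k)$,
$$\tilde S_k=I-h_k\sum_{i\le k}c_i(I-T_i),\qquad \frac1{s_0}\le h_k\le h_1,\qquad h_k\sum_{i\le k}c_i\le1.$$

**Lemma 2.1.** (a) ([7]) *There is $\tau\in(0,1]$ such that $I-\lambda F$ is Lipschitz with constant $1-\tau\lambda$ for all $\lambda\in(0,1)$.*

(b) ([5, Theorem 3.3]) *If the $T_i$ have a common fixed point, then (1.2) converges strongly to the unique solution of (1.1) on $\bigcap_i\operatorname{Fix}(T_i)$.*

We use (b) only for a constant family. In its proof in [5], the passage from Banach limits to the upper limit is justified by [10, Proposition 2], since $x_{k+1}-x_k\to0$.

**Lemma 2.2.** *Let $a_k,b_k\ge0$ and $a_{k+1}\le(1-\tau\lambda_k)a_k+b_k$. If the sums $\sum_{k\in N_\nu}b_k$ are bounded, so is $a_k$. If they tend to $0$, so does $a_k$.*

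*Proof.* We have $a_{k_{\nu+1}}\le e^{-\tau}a_{k_\nu}+\sum_{N_\nu}b_j$, and $a_k\le a_{k_\nu}+\sum_{N_\nu}b_j$ for $k\in N_\nu$. □

All our counterexamples have $F=I$ and $0\in Z$, so that $p^*=0$. They rest on the next lemma.

**Lemma 2.3.** *Let $F=I$, suppose that $x_k\to0$, and put $g_k=\sum_{i\le k}c_i(x_k-T_ix_k)$. Let $G_j\subset N_{\nu_j}$ be intervals with $\nu_j\to\infty$. If $(f_j)$ is bounded in $E^*$ and $\langle g_k,f_j\rangle\ge0$ for $k\in G_j$, then $\sum_{k\in G_j}\langle g_k,f_j\rangle\to0$.*

*Proof.* We have $(1-\lambda_k)h_kg_k=x_k-x_{k+1}-\lambda_kx_k$. The sum of the right side over $G_j$ has norm at most $4\sup_{k\ge k_{\nu_j}}\|x_k\|$. Also $(1-\lambda_k)h_k\ge1/(2s_0)$ for large $k$. □

In the rest of this section, $E=H$ is a Hilbert space and $T_i=P_i$ is the projection onto $C_i$. Put
$$\varphi_i=\tfrac12d(\cdot,C_i)^2,\qquad\Phi_k=\sum_{i\le k}c_i\varphi_i,\qquad\Phi=\sum_ic_i\varphi_i.$$
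Then $\nabla\varphi_i=I-P_i$, $\tilde S_k=I-h_k\nabla\Phi_k$ and $Z=\operatorname{argmin}\Phi$. Since $\nabla\Phi_k$ is $1/h_k$-Lipschitz, the descent lemma and convexity give the standard inequality
$$\|\tilde S_kx-q\|^2\le\|x-q\|^2+2h_k\big[\Phi_k(q)-\Phi_k(\tilde S_kx)\big]\qquad(x,q\in H).\tag{2.1}$$

For $p,q\in Z$, firm nonexpansiveness gives
$$0=\langle\nabla\Phi(p)-\nabla\Phi(q),p-q\rangle\ge\sum_ic_i\|\nabla\varphi_i(p)-\nabla\varphi_i(q)\|^2.$$
Thus $v_i=p-P_ip$ does not depend on $p\in Z$. Since $v_i$ is normal to $C_i$ at every point of $Z-v_i$, it is orthogonal to $Z-Z$. Moreover, $M:=\sup_i\|v_i\|<\infty$ and $\sum_ic_iv_i=0$.

Fix $p\in Z$ and put
$$r_k=\sum_{i>k}c_iv_i,\qquad B_i(w)=\varphi_i(p+w)-\varphi_i(p)-\langle v_i,w\rangle\ge0,\qquad\Psi_k=\sum_{i\le k}c_iB_i.$$
Then
$$\Phi_k(p+w)-\Phi_k(p)=\Psi_k(w)-\langle r_k,w\rangle,\qquad\|r_k\|\le Mt_k.\tag{2.2}$$
If $v_i\ne0$ and $\sigma=\langle v_i,w\rangle/\|v_i\|$, the supporting half-space at $P_ip$ gives $d(p+w,C_i)\ge(\|v_i\|+\sigma)_+$. Hence
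$$B_i(w)\ge\tfrac12\min\{\sigma^2,\ \|v_i\|\,|\sigma|\}.\tag{2.3}$$

Finally, define
$$\Theta_\nu(q)=\max_{k\in N_\nu}\|\tilde S_k\cdots\tilde S_{k_\nu}q-q\|.$$
This function is $2$-Lipschitz in $q$.

**Lemma 2.4.** *We have $x_k\to p^*$ if either* (a) *$\Theta_\nu(p^*)\to0$, or* (b) *$\dim H<\infty$ and $Z=\{p^*\}$.*

*Proof.* Suppose first that $(x_k)$ is bounded, and put $e_k=\Phi(x_k)-\min\Phi$. Convexity gives $e_k\le K\|\nabla\Phi(x_k)\|$. Since $x_{k+1}=x_k-s_0^{-1}\nabla\Phi(x_k)+o(1)$, the descent lemma yields $e_{k+1}\le e_k-\kappa e_k^2+o(1)$. Therefore $e_k\to0$, and all weak cluster points of $(x_k)$ lie in $Z$.

(a) Put $y_{k_\nu}=p^*$ and $y_k'=\tilde S_ky_k$, with $y_{k+1}=y_k'$ inside each block. Then $y_k,y_k'\to p^*$, and $b_k=\|y_{k+1}-y_k'\|$ has block sums tending to $0$. The inequality
$$\|x_{k+1}-y_{k+1}\|\le(1-\tau\lambda_k)\|x_k-y_k\|+\lambda_k\|Fy_k'\|+b_k$$
and Lemma 2.2 show that $(x_k)$ is bounded. Consequently,
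$$\|x_{k+1}-y_{k+1}\|^2\le(1-\tau\lambda_k)\|x_k-y_k\|^2+2\lambda_k\langle Fy_k',y_k'-x_{k+1}\rangle+Kb_k.$$
The inner product has upper limit at most $0$, by (1.1) and the first paragraph. Apply Lemma 2.2 again.

(b) For large $k$ we have $\Phi_k>\Phi_k(p^*)$ on the unit sphere about $p^*$, and hence outside it by convexity. By (2.1), $\|\tilde S_kx-p^*\|\le\max\{1,\|x-p^*\|\}$. Together with Lemma 2.1(a), this bounds $(x_k)$, and the first paragraph applies. □

**Lemma 2.5.** *Let $q_k\to q$ and $\sum_k\|q_{k+1}-q_k\|<\infty$. Then*
$$\Theta_\nu(q)\le o(1)+\min\Big\{h_1\sum_{k\in N_\nu}\|\nabla\Phi_k(q_k)\|,\ \Big(2h_1\sum_{k\in N_\nu}[\Phi_k(q_k)-\inf\Phi_k]\Big)^{1/2}\Big\}.$$

*Proof.* By nonexpansiveness and (2.1),
$$\|\tilde S_ky-q_k\|\le\|y-q_k\|+h_1\|\nabla\Phi_k(q_k)\|,$$
$$\|\tilde S_ky-q_k\|^2\le\|y-q_k\|^2+2h_1[\Phi_k(q_k)-\inf\Phi_k].$$
Iterate either inequality through the block. For the second, use $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$ for $a,b,c\ge0$. The changes of the centre $q_k$ contribute $o(1)$ in total. □

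## 3. Main results

**Theorem 3.1.** *On any $E\ne\{0\}$, the method converges for nonexpansive mappings if and only if* (T1) *holds.*

*Proof.* The mapping $T=t_0^{-1}\sum_ic_iT_i$ is nonexpansive, and $\operatorname{Fix}(T)=Z$. Let $S_k'$ and $y_k$ be the averages and iterates of (1.2) for the constant family $T$. By Lemma 2.1(b), $y_k\to p^*$. Since
$$\tilde S_ky_k-S_k'y_k=h_k\sum_{i>k}c_i(Ty_k-T_iy_k),$$
we have $\|x_{k+1}-y_{k+1}\|\le(1-\tau\lambda_k)\|x_k-y_k\|+Kt_k$. Thus (T1) suffices by Lemma 2.2.

Conversely, take a unit vector $e$, and put $T_1x=x-(t_1/c_1)e$ and $T_ix=x+e$ for $i\ge2$. Then $Z=E$ and $g_k=t_ke$. Lemma 2.3 gives (T1). □

The next theorem is our main result.

**Theorem 3.2.** *For closed convex sets in $\mathbb R^n$, the method converges*

(a) *always, if $n=1$;*

(b) *if and only if* (T3) *holds, if $n=2$;*

(c) *if and only if* (T2) *holds, if $n\ge3$.*

*Proof.* If all $v_i$ vanish, then $\tilde S_kp^*=p^*$ and Lemma 2.4(a) applies. In proving sufficiency we may therefore assume that $V=\operatorname{span}\{v_i\}\neq\{0\}$. If $n=1$, this forces $Z=\{p^*\}$, and Lemma 2.4(b) proves (a).

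*Sufficiency in* (c). Choose $m$ such that $v_1,\dots,v_m$ span $V$, and let $w_V$ be the orthogonal projection of $w$ onto $V$. By (2.3), $\Psi_m(w)\ge\kappa\min\{\|w_V\|^2,\|w_V\|\}$. Since $r_k\in V$, (2.2) gives, for large $k$ and all $w$,
$$\Phi_k(p^*+w)-\Phi_k(p^*)\ge\kappa\min\{\|w_V\|^2,\|w_V\|\}-Mt_k\|w_V\|\ge-Kt_k^2.$$
Apply Lemma 2.5 with $q_k=p^*$, and then Lemma 2.4(a).

*Necessity in* (c). Taking products with $\mathbb R^{n-3}$, we may assume $n=3$. Use coordinates $(\xi,y,z)$, put $\rho=\sqrt{(1+\xi)^2+y^2}$, and take
$$C_1=\{\rho\le z\},\quad C_2=\{\xi-z\ge c_1/c_2\},\quad C_3=\{y\ge t_3/c_3\},\quad C_i=\{y\le-1\}\ \ (i\ge4).$$
Near the origin, $\varphi_1=(\rho-z)^2/4$. It follows that $\nabla\Phi(0)=0$. Let $F=I$ and $x_1=0$.

For $y\ge0$ we have $\partial_y\varphi_1\le y$, because $\varphi_1$ is even in $y$ and has a $1$-Lipschitz gradient. Thus, for $y\ge0$, we have $\partial_y\Phi_k\le y/h_k$ for all $k$, and $\partial_y\Phi_k\le y/h_k-t_k$ for $k\ge3$. By induction, the second coordinate of $x_k$ satisfies
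$$y_k\ge0,\qquad y_{k+1}\ge(1-\lambda_k)h_kt_k\quad(k\ge3).$$

The normals of all the half-spaces are orthogonal to $f=(-1,0,-1)$. Hence, near the origin,
$$\langle\nabla\Phi_k,f\rangle=\frac{c_1(\rho-z)\,y^2}{2\rho(\rho+1+\xi)}\ge\frac{c_1}8y^2.$$
If $x_k\to0$, Lemma 2.3 gives $\sum_{k\in N_\nu}y_k^2\to0$. Since $y_k\ge t_k/(2s_0)$ for large $k$, (T2) follows.

*Sufficiency in* (b). By Lemma 2.4(b), we may assume that $Z$ is a nondegenerate interval in a line. Since $\Theta_\nu$ is $2$-Lipschitz, it suffices to prove $\Theta_\nu(q)\to0$ for each relative interior point $q$ of $Z$.

Choose coordinates $(z,y)$ with $q=0$ and $[-\delta,\delta]\times\{0\}\subset Z$. Then $v_i=(0,b_i)$ and
$$[-\delta,\delta]\times\{-b_i\}\subset C_i\subset\{b_i(y+b_i)\le0\}.\tag{3.1}$$
Fix $i_0$ with $b_{i_0}\ne0$. By (3.1), $\varphi_{i_0}(0,y)=\frac12(y+b_{i_0})^2$ for $|y|<|b_{i_0}|$. On this interval, $\partial_y\Phi_k(0,y)-c_{i_0}y$ is therefore nondecreasing for $k\ge i_0$. Also $|\partial_y\Phi_k(0,0)|\le Mt_k$. So, for large $k$, the function $\partial_y\Phi_k(0,\cdot)$ has a unique zero $\zeta_k$ in the interval, and
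$$|\zeta_k|\le K_0t_k,\qquad|\zeta_{k+1}-\zeta_k|\le Kc_{k+1}$$
for some constant $K_0$. Put $q_k=(0,\zeta_k)$.

The section $\{y:(0,y)\in C_i\}$ is a closed interval containing $-b_i$. Let $\mathcal M_i$ consist of the absolute values of its finite nonzero endpoints. We claim that
$$|\partial_z\varphi_i(0,y)|\le\frac2\delta\sum_{m\in\mathcal M_i,\ m<|y|}m|y|\qquad(|y|\le\delta).\tag{3.2}$$
The left side vanishes on the section. By symmetry, suppose that $y$ exceeds its upper endpoint $u$. If $(z',y')\in C_i$ and $|z'|\le\delta$, then taking the midpoint with $(-z',-b_i)$ gives
$$y'+b_i\le2(u+b_i).\tag{3.3}$$
If $u=-b_i$, then (3.3) and convexity show that $P_i(0,y)=(0,u)$, so the left side of (3.2) vanishes again.

If $u>-b_i$, then $b_i\le0$ by (3.1), and so $0<u<y$. The point $(z',y')=P_i(0,y)$ lies within $y-u$ of $(0,y)$. Thus $|z'|\le\delta$ and $y'\ge u$, and (3.3) gives $0<y'+b_i\le2u$. Testing the projection inequality with $(\pm\delta,-b_i)$ yields
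$$\delta|z'|\le(y-y')(y'+b_i)\le2uy.$$
Since $\partial_z\varphi_i(0,y)=-z'$, this proves (3.2).

It follows that, for large $\nu$,
$$\sum_{k\in N_\nu}\|\nabla\Phi_k(q_k)\|\le K\sum_ic_i\sum_{m\in\mathcal M_i}W_\nu(m),\qquad W_\nu(m)=m\sum_{k\in N_\nu,\ K_0t_k>m}t_k.$$
By (T3), $t_k\le A(k-k_\nu+1)^{-1/2}$ on $N_\nu$ for some $A$. Hence
$$W_\nu(m)\le mA\sum_{j<(K_0A/m)^2}j^{-1/2}\le2K_0A^2.$$
For each fixed $m>0$, $W_\nu(m)=0$ for large $\nu$. Dominated convergence and Lemma 2.5 now give $\Theta_\nu(q)\to0$.

*Necessity in* (b). Suppose that (T3) fails. We can choose recursively indices $2\le i_1<i_2<\cdots$ and intervals $G_j=[k_{\nu_j},l_j]\subset N_{\nu_j}$ such that
$$i_j<k_{\nu_j},\qquad c_{i_j}|G_j|\,t_{l_j}^2\ge1,\qquad i_{j+1}>l_j,\qquad t_{i_{j+1}-1}\le\tfrac12t_{l_j}.$$
Let $\mathcal B$ be the set of all other indices $i\ge2$, and put $t_k'=\sum_{i\in\mathcal B,\,i>k}c_i$. Then $t_k'\ge t_{l_j}/2$ for $k\le l_j$. With $\varepsilon_j=t_{l_j}/(16s_0)<1$, take the half-planes
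$$C_1=\{y\ge t_1'/c_1\},\qquad C_i=\{y\le-1\}\ \ (i\in\mathcal B),\qquad C_{i_j}=\{y+\varepsilon_jz\le\varepsilon_j\}.$$
Then $\nabla\Phi(0)=0$. Let $F=I$ and $x_1=0$.

On the quadrant $z\le0\le y$ we have $\partial_z\Phi_k\ge0$ and $\partial_y\Phi_k\le y/h_k-t_k'$. So $x_k=(z_k,y_k)$ stays in this quadrant, and $y_{k+1}\ge(1-\lambda_k)h_kt_k'$.

Suppose that $x_k\to0$. For large $j$ and $k\in G_j$, we then have $y_k\ge4\varepsilon_j$ and $z_k\ge-1$. Consequently,
$$\partial_z\Phi_k(x_k)\ge c_{i_j}\varepsilon_j\frac{y_k+\varepsilon_jz_k-\varepsilon_j}{1+\varepsilon_j^2}\ge c_{i_j}\varepsilon_j^2.$$
The sum over $G_j$ is at least $(16s_0)^{-2}$, contradicting Lemma 2.3. □

The counterexample in (c) contains one curved set. Without it, (T2) can be weakened in every finite dimension.

**Theorem 3.3.** *Let $2\le n<\infty$. For convergence for half-spaces in $\mathbb R^n$, condition* (T3) *is necessary, and $\sup_\nu\sum_{k\in N_\nu}t_k^2<\infty$ is sufficient.*

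*Proof.* Necessity follows from the planar example by taking products with $\mathbb R^{n-2}$.

For sufficiency, put $p=p^*$ and write $C_i=\{x:\langle a_i,x-p\rangle+b_i\le0\}$ with $\|a_i\|=1$. Then $v_i=(b_i)_+a_i$, and we may assume that $V=\operatorname{span}\{v_i\}\ne\{0\}$.

Call a real sequence $\mu$ *admissible* if $\mu_i\ge0$ when $b_i=0$, and $\mu_i=0$ when $b_i<0$. Let $\mu_i(w)$ be $\langle a_i,w\rangle$, $\langle a_i,w\rangle_+$ or $0$, according as $b_i>0$, $b_i=0$ or $b_i<0$. Put $Q(w)=\frac12\sum_ic_i\mu_i(w)^2$. For $r\in V$, define
$$U_m(r)=\min\Big\{\tfrac12\sum_{i\le m}c_i\mu_i^2:\ \mu\text{ admissible},\ \sum_{i\le m}c_i\mu_ia_i=r\Big\},$$
$$L_m(r)=\max_{w\in\mathbb R^n}\Big\{\langle r,w\rangle-Q(w)-\frac{\|w\|^2}{2m}\Big\}.$$
For large $m$, both functions are finite, convex and positively homogeneous of degree two on $V$. The sequence $U_m$ decreases, $L_m$ increases, and $L_m\le U_m$ by Young's inequality. The maximizer $w_m(r)$ is $m$-Lipschitz in $r$ and vanishes at $0$.

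We show that $U_m(r)-L_m(r)\to0$. Writing $w_m=w_m(r)$, optimality gives
$$r=\sum_ic_i\mu_i(w_m)a_i+\frac{w_m}m,\qquad L_m(r)=Q(w_m)+\frac{\|w_m\|^2}{2m}.$$
Since $L_m(r)$ is bounded, $w_m/m\to0$. A weak cluster point $\mu$ of $(\mu_i(w_m))_i$ in the weighted space $\ell^2(c)$ is admissible and satisfies
$$r=\sum_ic_i\mu_ia_i,\qquad\tfrac12\sum_ic_i\mu_i^2\le\lim_mL_m(r).$$
Finitely many of the vectors $a_i$ with $\mu_i\ne0$ span all such vectors. The remainder $\sum_{i>m}c_i\mu_ia_i$ can therefore be absorbed by $o(1)$ changes in these finitely many coefficients, without changing their signs. Hence $\lim U_m(r)\le\lim L_m(r)$, as required.

Given $\delta>0$, Dini's theorem now provides an $m$ with $U_m(r)-L_m(r)\le\delta\|r\|^2$ on $V$. Fix this $m$.

For admissible $\mu$ with $\mu_i\ge-b_i$ whenever $b_i>0$, we have $B_i(w)\ge\mu_i\langle a_i,w\rangle-\mu_i^2/2$. The coefficients attaining $U_m(r_k)$ are $O(t_k)$, so they meet this requirement for large $k$. By (2.2),
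$$\inf\Phi_k\ge\Phi_k(p)-U_m(r_k).$$
On the other hand,
$$\Psi_k(w)\le Q(w)+\tfrac12\|w\|^2\sum_{-\|w\|<b_i<0}c_i=Q(w)+o(\|w\|^2)\qquad(w\to0),$$
uniformly in $k$. The points $q_k=p+w_m(r_k)$ tend to $p$ and have summable increments, and
$$\Phi_k(q_k)-\inf\Phi_k\le U_m(r_k)-L_m(r_k)+o(t_k^2)\le(\delta M^2+o(1))t_k^2.$$
Lemma 2.5 gives $\limsup\Theta_\nu(p)^2\le K\delta$, with $K$ independent of $\delta$. Apply Lemma 2.4(a). □

In infinite dimension, the unbalanced force can keep moving into new directions.

**Theorem 3.4.** *Let $H$ be an infinite-dimensional Hilbert space. If the method converges for half-spaces, then*
$$\max_{k\in N_\nu}(k-k_\nu+1)t_k\to0.\tag{3.4}$$
*If $\sup_\nu|N_{\nu+1}|/|N_\nu|<\infty$, then convergence for half-spaces and convergence for closed convex sets are each equivalent to* (T1).

*Proof.* Suppose that (3.4) fails. Choose intervals $G_j=[k_{\nu_j},l_j]\subset N_{\nu_j}$, $j\ge1$, with $\nu_j\to\infty$, $|G_j|t_{l_j}\ge\varepsilon>0$ and $t_{l_{j+1}}\le t_{l_j}/2$. We may take $l_1>l_0:=1$.

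Let $e_0,e_1,\dots$ be orthonormal, and put $\omega_j=t_{l_j}-t_{l_{j+1}}$ and $v=\sum_{j\ge0}\omega_je_j$. Take
$$C_1=\{x:\langle x,v\rangle\ge\|v\|^2/c_1\},\qquad C_i=\{x:\langle x,e_j\rangle\le-1\}\quad(l_j<i\le l_{j+1}).$$
Then $\nabla\Phi(0)=0$. For $k\le l_j$, only $C_1$ acts in the direction $e_j$, and
$$-\langle\nabla\Phi_k(x),e_j\rangle=\theta(x)\omega_j,\qquad\theta(x)=\big(1-c_1\langle x,v\rangle/\|v\|^2\big)_+.$$
If $F=I$ and $x_k\to0$, then $\theta(x_k)\to1$, and Lemma 2.3 gives $|G_j|\omega_j\to0$. This contradicts $\omega_j\ge t_{l_j}/2$.

Under the additional hypothesis, $\sum_{k\in N_{\nu+1}}t_k\le K|N_\nu|\,t_{k_{\nu+1}-1}$, so (3.4) implies (T1). Sufficiency follows from Theorem 3.1. □

The hypothesis on the block lengths cannot be dropped for closed convex sets, as the next theorem shows.

**Theorem 3.5.** *Let $H$ be an infinite-dimensional Hilbert space.*

(a) *If $t_k=O(1/(k\log^bk))$ for some $b>1/2$, then the method converges for closed convex sets, for all step sizes in (1.3).*

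(b) *If $t_k\asymp1/(k\log^bk)$ with $0<b\le1/2$, and $\lambda_k=O(1/(k\log k))$, then it does not converge for closed convex sets.*

*Proof.* (a) We may assume $b\le1$. Put $p=p^*$ and $\delta_m=m^{-b}$, so that $t_{2^m}\le K2^{-m}\delta_m$. By Lemma 2.4(a), it suffices to prove
$$\sup_{j\ge k}\|\tilde S_j\cdots\tilde S_kp-p\|\to0\qquad(k\to\infty).$$
Since $\|\tilde S_jp-p\|\le Kt_j$, the steps in $G_m=[2^m,2^{m+1})$ increase the distance from $p$ by at most $K\delta_m$. So it is enough to take $k=2^{m_0}$. Write $p+w_j=\tilde S_j\cdots\tilde S_kp$, and put
$$\varepsilon=\Big(\sum_{m\ge m_0}\delta_m^2\log^2m\Big)^{1/2},$$
which tends to $0$ as $m_0\to\infty$.

Suppose that $\|w_j\|\le1$ for $k\le j<2^{N+1}$. We show that $\|w_j\|^2\le K\varepsilon$ for these $j$, with $K$ independent of $N$ and $m_0$. For large $m_0$, induction on $N$ then proves (a).

For $m_0\le m\le N$, put
$$D_m=\sum_{j\in G_m}\Psi_j(w_j),\qquad\Gamma_m=\sum_{j\in G_m}|\langle r_j,w_j\rangle|,\qquad D=\sum_mD_m.$$
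By (2.1) and (2.2),
$$\max_j\|w_j\|^2+D\le K\sum_m\Gamma_m.\tag{3.5}$$

Choose $j_m\in G_m$ such that $u_m=w_{j_m}$ satisfies $\Psi_{j_m}(u_m)\le2^{-m}D_m$. For $m<N$, let $\Delta_m$ be the maximum of $\|w_j-u_m\|$ over $j_m\le j<2^{m+2}$. For these $j$, the function $\Phi_j-\Phi_{j_m}$ is $Kt_{2^m}$-Lipschitz on the unit ball about $p$. Thus (2.2) gives
$$\Phi_j(p+u_m)-\Phi_j(p+w_j)\le2^{-m}D_m+Kt_{2^m}\Delta_m.$$
Summing (2.1) with $q=p+u_m$ yields $\Delta_m^2\le K(D_m+\delta_m\Delta_m)$, and hence
$$\Delta_m\le K(\sqrt{D_m}+\delta_m).$$

Now let $m>m_0$ and $m'=m+\lceil\log_2m\rceil\le N$. For $j\in G_m$,
$$\|w_j-u_{m'}\|\le2\sum_{l=m-1}^{m'-1}\Delta_l.$$
By (2.3), $\langle v_i,w\rangle^2\le KB_i(w)$ for $\|w\|\le1$. Split $r_j$ at the index $2^{m'}$ and apply the Cauchy–Schwarz inequality to the first part:
$$2^m|\langle r_j,u_{m'}\rangle|\le K2^m\big(t_{2^m}2^{-m'}D_{m'}\big)^{1/2}+M2^mt_{2^{m'}}\le K\delta_m\big(\sqrt{D_{m'}}+\delta_m\big).$$
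Here we used $2^{m-m'}\le1/m\le\delta_m$. Therefore
$$\Gamma_m\le K\delta_m\sum_{l=m-1}^{m'}\big(\sqrt{D_l}+\delta_l\big).$$
Each $l$ occurs for at most $K\log l$ values of $m$, and for these $\delta_m\le K\delta_l$.

For $m=m_0$ and for the last $O(\log N)$ values of $m$, use $\Gamma_m\le K\delta_m$. These terms contribute at most $K\varepsilon$. The Cauchy–Schwarz inequality now gives $\sum_m\Gamma_m\le K\varepsilon(1+\sqrt D)$. By (3.5), $\max_j\|w_j\|^2\le K\varepsilon$.

(b) Fix an integer $R\ge3$ so large that $\omega_m:=t_{R^m}-t_{R^{m+1}}\asymp R^{-m}m^{-b}$ for $m\ge1$. Write $x^m=\langle x,e_m\rangle$ for an orthonormal sequence $(e_m)_{m\ge0}$, and put
$$\varepsilon_m=\frac{\omega_m(R^m-R^{m-1})}{36s_0}\asymp m^{-b}.$$
Define $C_1$ and $\theta$ as in Theorem 3.4, with $v=\sum_{m\ge1}\omega_me_m$. Take $C_i=H$ for $3\le i\le R$, take $C_i=\{x^m\le-1\}$ for $R^m<i\le R^{m+1}$, $m\ge1$, and let
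$$C_2=\{x:\ x^m+\varepsilon_mx^0\le\varepsilon_m\text{ for all }m\ge1\}.$$
Then $\nabla\Phi(0)=0$. Let $F=I$ and $x_1=0$, and suppose that $x_k\to0$.

Put $d_k=x_k-P_2x_k$. Translations by $-e_m$ and by $-e_0+\sum_{1\le m\le N}\varepsilon_me_m$ map $C_2$ into itself. Hence
$$d_k^m\ge0,\qquad d_k^0\ge\sum_{m\ge1}\varepsilon_md_k^m.\tag{3.6}$$
In particular, $(P_2x_k)^0\le x_k^0\le0$ for all $k$. Coordinatewise minimization gives
$$(P_2x)^m=\min\{x^m,\ \varepsilon_m(1-(P_2x)^0)\}.$$
By induction, $x_k^m\ge0$ for $k\le R^m$. Also $x_k^m\le2\varepsilon_m+d_k^m$ once $\|x_k\|\le1$.

For $2\le k<R^m$,
$$x_{k+1}^m-x_k^m+\lambda_kx_k^m=(1-\lambda_k)h_k\big(\theta(x_k)\omega_m-c_2d_k^m\big).$$
Let $[R^{m-1},R^m]\subset N_\nu$ with $\nu$ large, and put $\Sigma_m=\sum_{k\in N_\nu}d_k^m$. On this block, $(1-\lambda_k)h_k\theta(x_k)\ge1/(4s_0)$. Summing over $R^{m-1}\le k<R^m$ gives
$$9\varepsilon_m\le x^m_{R^m}+\sum_{R^{m-1}\le k<R^m}\lambda_kx_k^m+\Sigma_m\le6\varepsilon_m+3\Sigma_m.$$
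Thus $\Sigma_m\ge\varepsilon_m$, and (3.6) yields
$$\sum_{k\in N_\nu}\langle\nabla\Phi_k(x_k),e_0\rangle\ge c_2\sum_{m:\,[R^{m-1},R^m]\subset N_\nu}\varepsilon_m^2.$$
The bound on $\lambda_k$ implies $\log k_{\nu+1}\ge(1+\kappa)\log k_\nu$ for large $\nu$. Since $\varepsilon_m^2\ge\kappa/m$, the last sum stays away from $0$. This contradicts Lemma 2.3. □

## 4. Application and example

**Corollary 4.1.** *If $\lambda_k\asymp k^{-a}$ with $0<a\le1$, the conditions in the table of Section 1 are necessary and sufficient.*

*Proof.* Here $k_{\nu+1}\asymp k_\nu$, and $|N_\nu|\asymp|N_{\nu+1}|\asymp1/\lambda_k$ for $k\in N_\nu$. Since $t_k$ decreases, (T1) is equivalent to $t_k=o(\lambda_k)$, and (T2) to $t_k^2=o(\lambda_k)$. Both (T3) and the sufficient condition of Theorem 3.3 are equivalent to $t_k^2=O(\lambda_k)$. Apply Theorems 3.1–3.4. □

The application in [5] is minimization subject to countably many linear inequalities in $\mathbb R^n$. When these are inconsistent, (1.1) selects the best least-squares solution. Take
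$$\alpha_i=\tfrac12,\qquad s_k=(k+1)^{-\sigma},\qquad\lambda_k=\frac1{k+2}.$$
For consistent systems, every $\sigma>0$ works, by [5]. For general systems satisfying (A), the usual error estimate requires $\sigma>1$. Corollary 4.1 shows that, in each finite dimension $n\ge2$, the exact range is $\sigma\ge1/2$. At $\sigma=1/2$, the method still converges for all closed convex sets in the plane, but it fails for one circular cone together with half-spaces in $\mathbb R^3$.

For general nonexpansive mappings, the failure at $\sigma=1$ can be computed exactly. Let $E=\mathbb R$, $F=I$, $T_1x=x-1$ and $T_ix=x+1$ for $i\ge2$. Then $Z=\mathbb R$ and $p^*=0$, while (1.2) becomes
$$(k+2)x_{k+1}=(k+1)x_k-\frac{k+1}{2k}.$$
From every starting point, $x_k\to-1/2$, which is a point of $Z$ that does not solve (1.1).
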